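# Possibilistic instance-based learning in a single pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hüllermeier's POSSIBL algorithm discounts a stored case whenever a conflicting case arrives. Applied once along the data, this update compares a case only with its successors. The asymmetry is shown to decide how the method copes with label noise. The setting is one of independent, identically distributed cases with finitely many labels, in a separable metric space, under a local growth condition satisfied by densities, manifolds and many fractals. With the probabilistic sum, or any strict Frank t-conorm, and one fixed smooth kernel of bounded support, single-pass POSSIBL is Bayes consistent. It reproduces all training labels, has no parameter depending on sample size or dimension, and at almost every query deviates from the Bayes decision with polynomially small probability. With the maximum operator, its limiting risk is at most $(1+\sqrt2)/2$ times the Bayes risk for two labels and $4/3$ times for any number. A second pass over the data destroys consistency on noisy problems.

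*Keywords:* Possibility theory; Instance-based learning; Nearest neighbor classification; Label noise; Bayes consistency; Interpolation

## 1. Introduction

A learner that remembers every example also remembers every mistake in the data. The nearest neighbor (NN) rule pays for this with a limiting error of up to twice the Bayes risk [5]. The usual remedies are to average over a growing neighborhood or to remove suspicious examples [1,7].

Hüllermeier [12] proposed a gentler remedy as part of his possibilistic method POSSIBL. Every case is kept, but the region to which its label is extrapolated shrinks when a case with another label turns up nearby. This *discounting* appears in two forms in [12]. Equation (48) there is an update, applied to the stored cases whenever a new one arrives. Equation (50), which underlies the convergence results for noise-free concepts, is a closed formula comparing each case with *all* others. The forms differ, because under the update a case is never discounted by its predecessors. A second pass through the data removes the difference.

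In this paper, we ask whether the difference matters when labels are noisy. One might expect the single pass to be merely an unfinished version of the other rule. In fact it is asymptotically optimal, and the finished rule is not. For independent, identically distributed cases satisfying the growth condition of Section 3.1, we prove the following.

- With a strict Frank t-conorm and a kernel that vanishes smoothly at the nearest conflict, the single-pass rule is Bayes consistent. At almost every query, a non-optimal decision has probability at most $n^{-a}$ for large $n$, where $a>0$ depends on the query. The exponential kernel used in [12] has the same property if the instance distribution is doubling and the noise is bounded away from zero, but it fails for some densities (Theorem 4, Proposition 6).
- With the maximum operator, the single-pass rule decides by one stored case. Its limiting risk is given by a formula that does not involve the dimension, and the Cover–Hart factor 2 drops to $1.207\ldots$ for two labels (Theorem 7).
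- After a second pass, under the same assumptions, every label of positive probability is predicted with probability bounded away from zero (Theorem 8).

Section 2 recalls POSSIBL and related methods. Section 3 studies the support that accumulates at a query, and Section 4 derives the main results. Section 5 gives a summary.

## 2. Background on possibilistic instance-based learning

### 2.1. Extrapolation and discounting

Let $(\mathcal X,D)$ be a separable metric space and $\{1,\dots,m\}$ the set of labels. We number the cases $\langle X_k,Y_k\rangle$, $1\le k\le n$, **backwards in time**, so that case 1 is the newest. Each case has a radius $\rho_k$. The possibility of label $j$ at a query $x$ is

$$\delta_x(j)=\bigoplus_{k:\,Y_k=j}K(T_k),\qquad T_k=D(x,X_k)/\rho_k, \tag{1}$$

where $\oplus$ is a t-conorm. A label of maximal possibility is predicted.

By a *kernel* we mean a continuous non-increasing function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ that is strictly decreasing on $[0,1]$, satisfies $1-K(t)\ge ct$ there for some $c>0$, and is $O(t^{-r})$ at infinity for every $r$. Examples are the exponential, the triangular and the smooth kernel,

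$$(1-\beta)^t\quad(0<\beta<1),\qquad \max\{0,1-t\},\qquad e^{-t/(1-t)}\,\mathbb I_{[0,1)}(t).$$

The first, with $\beta=0.8$, corresponds to the modifiers used in the experiments of [12].

A new case receives a fixed initial radius $\rho_0\in(0,\infty)$. Each stored case with a different label then has its radius reduced just enough to make its support at the new instance at most $1-\beta=K(1)$.[^1] Thus, after a *single pass*,

$$\rho_k=\min\bigl(\{\rho_0\}\cup\{D(X_k,X_i): i<k,\ Y_i\ne Y_k\}\bigr). \tag{2}$$

If the updates are run through the data a second time, the condition $i<k$ disappears. We call the result the *all-pairs* rule.

[^1]: This is the update described in the text and in Fig. 2 of [12], and it agrees with Eq. (31) there. The printed inequality (47) appears to contain a misprint. The initial modifier is not specified in [12], nor is the number of passes used in the experiments.

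### 2.2. Aggregation operators

For $\oplus=\max$, the decision is the label of the case with the smallest $T_k$. Ties between cases are broken uniformly at random.

A *strict Frank t-conorm* has the generator $g(z)=-\ln\frac{b^z-1}{b-1}$ with $0<b<\infty$. For $b=1$ this is read as $g(z)=-\ln z$ and gives the probabilistic sum. As noted in [12], (1) is then a transformed sum of weights:

$$\delta_x(j)=1-g^{-1}(S_j),\qquad S_j=\sum_{k:\,Y_k=j}w(T_k),\qquad w=g\circ(1-K).$$

The decision maximizes $S_j$, with ties broken arbitrarily. The function $w$ is continuous and non-increasing on $(0,\infty)$, and $w(0+)=\infty$. Since $g(z)/\ln(1/z)$ is bounded,

$$w(t)\le C\ln(2/t)\quad(t\le1),\qquad w(t)\le CK(t)\quad(t\ge 1/2). \tag{3}$$

For both types of operator, distinct training instances are all given their own labels: a stored case gives its label possibility 1, and no other label reaches that value. The rules are therefore *interpolating*.

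### 2.3. Related methods

Shrinking a region of influence upon conflict goes back to Reilly, Cooper and Elbaum [15]. The all-pairs rule with $\oplus=\max$ is, apart from the cap $\rho_0$, the adaptive-distance NN rule of Wang, Neskovic and Cooper [18]. The same weights are used for condensing in [10,17], and [10] proves consistency for noise-free, piecewise continuous labels. Under noise, a 1NN rule can be made consistent by margin-based removal of cases [13], at the price of interpolation.

Several interpolating rules are consistent under noise. The Hilbert kernel rule [6] weights cases in $\mathbb R^l$ by $\|x-X_k\|^{-l}$. It needs no bandwidth, but other exponents fail [2], so the dimension has to be known. Its squared error decays logarithmically [14]. The interpolating NN scheme of [3] attains optimal rates, using a number of neighbors that grows with $n$. The layered NN rule [4] is free of parameters but depends on coordinates. Theorem 4 requires none of these ingredients.

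We know of no earlier risk analysis of (2). The logarithmic number of relevant cases behind it is akin to the logarithmic number of records in a random sequence [16]. Our probabilistic tools are adaptations of Freedman's martingale methods [8,9].

## 3. The support accumulated at a query

### 3.1. Statistical assumptions

The cases are independent copies of $\langle X,Y\rangle$. Let $\mu$ be the distribution of $X$, let $\eta_j(x)=\Pr(Y=j\mid X=x)$, and let $R^*=\mathbb E[1-\max_j\eta_j(X)]$ be the Bayes risk. The error probability of a rule, averaged over the sample, is $R_n$.

Write $B(x,r)$ for the closed ball and $F(r)=\mu(B(x,r))$. A point $x$ in the support of $\mu$ is *regular* if, for some $A>1$,

$$1<\liminf_{r\to0}\frac{F(Ar)}{F(r)}\le\limsup_{r\to0}\frac{F(Ar)}{F(r)}<\infty, \tag{4}$$

and if $\int_{B(x,r)}|\eta_j-\eta_j(x)|\,d\mu=o(F(r))$ for all $j$. The distribution is *regular* if almost every point is.

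If (4) holds almost everywhere, the second requirement does too. Indeed, Lebesgue's differentiation theorem is valid whenever $\limsup_{r\to 0} F(2r)/F(r)<\infty$ almost everywhere [11, Section 3.4]. Regularity is thus a condition on $\mu$ alone. It holds for:

- all densities on finite-dimensional normed spaces;
- finite mixtures of densities on compact $C^1$ submanifolds of Euclidean space, of positive and possibly different dimensions;
- Ahlfors regular measures of positive dimension, such as the Cantor measure.

It excludes atoms.

Fix a regular point $x$, and put $p_j=\eta_j(x)$ and $d=d(y)=D(x,y)$. Constants $c,C>0$ may depend on $x$, the distribution and the rule, but not on $n$, $y$ or $t$. Iterating (4) gives exponents $0<s\le s'$ such that, for $0<t\le1$,

$$F(tr)\ge ct^{s'}F(r)\quad(r>0),\qquad F(tr)\le Ct^{s}F(r)\quad(0<r\le\rho_0). \tag{5}$$

If $p_j<1$, the *opponents* of label $j$ are the cases with other labels, and we put $e_j=1-\eta_j$. If $p_j=1$, we declare all cases to be opponents of $j$, use them in (2), and put $e_j=1$. This convention lowers the support of $j$ and leaves the other labels unaffected. It is harmless, since in that situation we only have to show that $j$ wins. In both situations let

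$$\nu_j=e_j\,\mu,\qquad q_j=e_j(x)>0,\qquad o_j=p_j/q_j .$$

Thus $o_j$ is the odds of label $j$ when $p_j<1$. By regularity, $\nu_j(B(x,r))\ge cF(r)$ for all $r>0$.

### 3.2. Balls free of opponents

A case of label $j$ at position $y$ has $T_k<t$ exactly if $d<t\rho_0$ and the ball

$$B_{y,t}=B(y,d/t)\subseteq B(x,d+d/t)$$

contains no newer opponent. For $T_k\le t$, the condition is $d\le t\rho_0$ and the open ball is used. Everything in this section holds for both versions.

**Lemma 1.** *Consider the inequality*

$$\nu_j(B_{y,t})\ge\psi(t)\,F(d+d/t)\quad\text{for all }y\in\operatorname{supp}\mu\text{ with }0<d\le t\rho_0. \tag{6}$$

(i) *It holds for $t<1$ with $\psi(t)=c(1-t)^{s'}$.*

(ii) *If $\mu$ has a density on an $l$-dimensional normed space, then for almost every $x$ it holds for $t\le1$ with $\psi(t)=c$.*

(iii) *Suppose that $e_j\ge\alpha>0$ and that $\mu$ is doubling, that is, $\mu(B(y,2r))\le C\mu(B(y,r))$ for all $y\in\operatorname{supp}\mu$ and $r>0$. Then it holds for all $t$ with $\psi(t)=c(1+t)^{-s''}$ for some $s''>0$.*

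**Proof.** (i) The ball contains $B(x,(1-t)d/(2t))$, and $d+d/t\le2d/t$. Apply (5).

(ii) By (i), we may assume $t\ge1/2$. Let $x$ be a Lebesgue point of the densities of $\mu$ and $\nu_j$ at which they are positive. Put $r=\min\{d,r_0\}$, with $r_0$ small and fixed. The open ball of radius $r$ around $x+r(y-x)/d$ lies in both $B_{y,t}$ and $B(x,2r)$. It fills a fixed fraction of the latter, so its $\nu_j$-measure is at least $cr^l$. On the other hand, $F(3d)\le Cr^l$.

(iii) We have $B(x,d+d/t)\subseteq B(y,(2t+1)d/t)$. Apply the doubling inequality repeatedly. □

Whenever (6) holds, put $\kappa(t)=C\min\{t,1\}^s/\psi(t)$, with $C$ large enough that (5) and (6) give $F(d)\le\kappa(t)\nu_j(B_{y,t})$. Since $\mu\{y:F(d(y))\le z\}\le z$, we obtain

$$\mu\{y: d\le t\rho_0,\ \nu_j(B_{y,t})\le z\}\le\kappa(t)\,z\qquad(z\ge0). \tag{7}$$

We shall use the following consequence of the layer-cake formula. If a $[0,1]$-valued function $u$ and a measure $Q$ satisfy $Q\{u\le z\}\le\bar\kappa z$ for all $z\ge0$, then

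$$\int\phi(u)\,dQ\le\bar\kappa\int_0^1\phi(z)\,dz\qquad\text{for non-increasing }\phi\ge0. \tag{8}$$

### 3.3. Expected support

Let

$$h_n(u)=\sum_{k=0}^{n-1}(1-u)^k=\frac{1-(1-u)^n}{u}.$$

This function is non-increasing, while $uh_n(u)$ is non-decreasing. It lies between $\frac12\min\{n,1/u\}$ and $\min\{n,1/u\}$, and $\int_0^1h_n\le1+\ln n$. Define

$$M_j(t)=\int_{d<t\rho_0}\eta_j(y)\,h_n(\nu_j(B_{y,t}))\,\mu(dy),\qquad H_n(t)=\int_{d<t\rho_0}h_n(\mu(B_{y,t}))\,\mu(dy).$$

Case $k$ has $k-1$ newer cases. Hence $M_j(t)$ is the expected number of cases with label $j$ and $T_k<t$. The quantity $H_n(t)$ is the corresponding number when labels are ignored and every case opposes every other. By (7) and (8), both are at most $\kappa(t)(1+\ln n)$.

**Lemma 2.** (i) *For each $t>0$, $\liminf_n H_n(t)/\ln n>0$.*

(ii) *For all $\varepsilon,\psi_0>0$ there is a constant $C'$ such that, for all $n$ and all $t$ for which (6) holds with $\psi(t)\ge\psi_0$,*

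$$|M_j(t)-o_jH_n(t)|\le\varepsilon H_n(t)+C'\min\{t,1\}^s.$$

**Proof.** (i) By (5), $\mu(B_{y,t})\le C_tF(d)$ for some $C_t\ge1$. Also by (5), there is a geometric sequence $r_i\downarrow0$, with $r_1<t\rho_0$, such that $F(r_{i+1})\le F(r_i)/2$. If $F(r_i)\ge1/n$, the annulus $r_{i+1}<d\le r_i$ contributes at least $1/(4C_t)$ to $H_n(t)$. The first inequality in (5) shows that the number of such $i$ is at least a constant multiple of $\ln n$ for large $n$.

(ii) Write $u=\mu(B_{y,t})$, $v=\nu_j(B_{y,t})$ and $G=F(d+d/t)$, so that $\psi_0G\le v\le u\le G$. Let $0<\zeta<\psi_0q_j/2$. Choose $r$ such that $|\eta_j-p_j|$ and $|e_j-q_j|$ have average at most $\zeta$ on every ball around $x$ of radius at most $r$. Implied constants below do not depend on $\zeta$.

Where $d+d/t>r$, both integrands are at most $1/(\psi_0F(r))$. The domain of integration has measure at most $F(t\rho_0)\le C\min\{t,1\}^s$, so this part is absorbed in the last term of the claim. The remaining domain $N$ is a ball around $x$ of radius at most $r$. On it we make three replacements.

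First, $|v-q_ju|\le\zeta G\le\zeta u/\psi_0$. The two monotonicity properties of $h_n$ give

$$h_n(v)=(1+O(\zeta))\,h_n(q_ju),\qquad h_n(q_ju)\le h_n(u)/q_j .$$

Replacing $h_n(v)$ by $h_n(q_ju)$ therefore costs $O(\zeta)H_n(t)$.

Second,

$$|q_jh_n(q_ju)-h_n(u)|=\frac{(1-q_ju)^n-(1-u)^n}{u}\le n(1-q_ju)^{n-1}.$$

As $u\ge v$, (7) and (8) bound the integral of the right-hand side by $\kappa(t)/q_j$. Replacing $h_n(q_ju)$ by $h_n(u)/q_j$ therefore costs $O(\min\{t,1\}^s)$.

Third, $h_n(\psi_0G)\mathbb I_N$ is a non-increasing function of $d$. It is thus a mixture of indicators of balls around $x$ of radius at most $r$, and

$$\int_N|\eta_j-p_j|\,h_n(u)\,d\mu\le\int_N|\eta_j-p_j|\,h_n(\psi_0G)\,d\mu\le\zeta\int_Nh_n(\psi_0G)\,d\mu\le\frac{\zeta}{\psi_0}H_n(t).$$

After replacing $\eta_j$ by $p_j$, the integrand is $o_jh_n(u)$. Taking $\zeta$ small proves the claim. □

### 3.4. Fluctuations

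The supports of different cases are dependent, since one opponent can discount many cases. The next lemma controls this dependence. Let $\mathcal F_k$ be the σ-algebra generated by cases $1,\dots,k$.

**Lemma 3.** *Let $Q$ be a measure on a measurable family of balls $B$. Put $u=\nu_j(B)$, and assume $Q\{u\le z\}\le\bar\kappa z$ for all $z\ge0$. Let $I_k(B)$ indicate that none of the cases $1,\dots,k$ is an opponent lying in $B$, and let*

$$\lambda_k=\int I_k\,dQ,\qquad\Lambda=\sum_{k=0}^{n-1}\lambda_k .$$

*Then $\mathbb E\Lambda\le\bar\kappa(1+\ln n)$ and, for $0<\varepsilon\le1/2$ and $z\ge0$,*

$$\Pr\bigl(|\Lambda-\mathbb E\Lambda|>2\varepsilon\,\mathbb E\Lambda+2z\bigr)\le2e^{-\varepsilon z/(2\bar\kappa)}.$$

**Proof.** We have $\mathbb E\Lambda=\int h_n(u)\,dQ$, so the first claim follows from (8). More generally,

$$\mathbb E[\Lambda\mid\mathcal F_i]=\sum_{k<i}\lambda_k+\int I_i\,h_{n-i}(u)\,dQ .$$

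Let $\chi_i(B)$ indicate that case $i$ is an opponent in $B$. The $i$th increment of this martingale is $\mathbb E[J_i\mid\mathcal F_{i-1}]-J_i$, where

$$J_i=\int I_{i-1}\,\chi_i\,h_{n-i}(u)\,dQ .$$

Write $J_i^r$ as an integral over $r$ balls, and order them so that $u_1\le\dots\le u_r$. Case $i$ is an opponent in all of them with probability at most $u_1$. Using $h_{n-i}(u)\le1/u$, and keeping the indicator $I_{i-1}$ only for the last ball, we get

$$\mathbb E[J_i^r\mid\mathcal F_{i-1}]\le r!\int_{u_1\le\dots\le u_r}\frac{I_{i-1}(B_r)}{u_2\cdots u_r}\,dQ^{r}\le r!\,\bar\kappa^{\,r-1}\lambda_{i-1}.$$

In the last step, integration over $B_1$ gives at most $\bar\kappa u_2$, which cancels $1/u_2$, and so on.

For $|\theta|\le1/(2\bar\kappa)$, expanding the exponential now gives

$$\mathbb E\bigl[e^{\theta(\mathbb E[J_i\mid\mathcal F_{i-1}]-J_i)}\mid\mathcal F_{i-1}\bigr]\le\exp\Bigl(\lambda_{i-1}\sum_{r\ge2}|\theta|^r\bar\kappa^{\,r-1}\Bigr)\le e^{2\bar\kappa\theta^2\lambda_{i-1}}.$$

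The quantities $\lambda_{i-1}$ sum to $\Lambda$ itself. Therefore

$$\mathbb E\exp\bigl(\theta(\Lambda-\mathbb E\Lambda)-2\bar\kappa\theta^2\Lambda\bigr)\le1 .$$

Take $\theta=\pm\varepsilon/(2\bar\kappa)$. By Markov's inequality, each of the events $(1-\varepsilon)\Lambda\ge\mathbb E\Lambda+z$ and $(1+\varepsilon)\Lambda\le\mathbb E\Lambda-z$ has probability at most $e^{-\varepsilon z/(2\bar\kappa)}$. Their union contains the event in the claim. □

To apply the lemma, let $V$ be a measure on $(0,\infty)$ and put $f(t)=V((t,\infty))$. Give the ball $B_{y,t}$ the weight

$$Q(dy,dt)=\mathbb I\{d<t\rho_0\}\,\eta_j(y)\,\mu(dy)\,V(dt).$$

By (7), we may take $\bar\kappa=\int\kappa\,dV$. Moreover,

$$\lambda_{k-1}=\mathbb E\bigl[\mathbb I\{Y_k=j\}f(T_k)\mid\mathcal F_{k-1}\bigr],\qquad\mathbb E\Lambda=\int M_j\,dV. \tag{9}$$

## 4. Asymptotic performance

### 4.1. Strict t-conorms

We consider three alternative sets of assumptions.

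- **(A)** The distribution is regular, $K(1)=0$, and $K(t)=O((1-t)^r)$ as $t\uparrow1$ for every $r$. This covers the smooth kernel.
- **(B)** $\mu$ has a density on a finite-dimensional normed space, and $K(1)=0$. This covers the triangular kernel.
- **(C)** The distribution is regular, $\mu$ is doubling, and $\max_j\eta_j\le1-\alpha$ for some $\alpha>0$. Any kernel is allowed.

**Theorem 4.** *Consider single-pass POSSIBL with a strict Frank t-conorm, and assume (A), (B) or (C). For $\mu$-almost every $x$ there is an $a>0$ such that, for large $n$, the decision at $x$ maximizes $\eta_j(x)$ with probability at least $1-n^{-a}$. In particular, $R_n\to R^*$.*

*If also $\max_jp_j<1$, there are numbers $L_n=L_n(x)$ of order $\ln n$ such that $S_j/L_n\to p_j/(1-p_j)$ in $L^1$ for all $j$.*

**Proof.** Let $W$ be the measure with $w(t)=W((t,\infty))$. For $\vartheta>0$ put

$$w_+=\frac{e^{\vartheta w}-1}{\vartheta},\qquad w_-=\frac{1-e^{-\vartheta w}}{\vartheta}.$$

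These functions correspond in the same way to the measures $W_\pm=e^{\pm\vartheta w}W$.

*Integrability.* We claim that $\int\kappa\,dW_+<\infty$ for small $\vartheta$. On $(0,1/2]$, Lemma 1(i) gives $\kappa(t)\le Ct^s$, while (3) gives $w_+(t)=O(t^{-C\vartheta})$. Integration by parts shows that this part is finite when $C\vartheta<s$.

On $(1/2,\infty)$, the factor $e^{\vartheta w}$ is bounded and $w\le CK$. Under (A) and (B), $W$ is concentrated on $(0,1)$, where Lemma 1 gives $\kappa\le C(1-t)^{-s'}$ and $\kappa\le C$, respectively. Under (C), it gives $\kappa\le C(1+t)^{s''}$. In each case, integration by parts and the assumed decay of $K$ prove the claim.

*The mean.* Put $L_n=\int H_n\,dW$. Then $L_n=O(\ln n)$. By Lemma 2(i) and Fatou's lemma, $L_n\ge c\ln n$ for large $n$.

By Lemma 2(ii), $|M_j(t)-o_jH_n(t)|/\ln n\to0$ for $W$-almost every $t$, and this ratio is dominated by a multiple of $\kappa(t)$. Hence, by (9),

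$$\mathbb ES_j=o_jL_n+o(\ln n). \tag{10}$$

*Deviations.* Let $\Lambda_\pm$ be the variable of Lemma 3 for $V=W_\pm$, with terms $\lambda_k^\pm$. By (9), the term $\xi_k=\mathbb I\{Y_k=j\}w(T_k)$ of $S_j$ satisfies

$$\mathbb E[e^{\pm\vartheta\xi_k}\mid\mathcal F_{k-1}]=1\pm\vartheta\lambda^\pm_{k-1}\le e^{\pm\vartheta\lambda^\pm_{k-1}}.$$

Thus $e^{\vartheta(S_j-\Lambda_+)}$ and $e^{\vartheta(\Lambda_--S_j)}$ have expectation at most 1. For $\varepsilon>0$, it follows that

$$\Lambda_--\varepsilon\ln n\le S_j\le\Lambda_++\varepsilon\ln n$$

except with probability $2n^{-\varepsilon\vartheta}$.

Next, $\mathbb E\Lambda_-\le\mathbb ES_j\le\mathbb E\Lambda_+$, and

$$\mathbb E\Lambda_+-\mathbb E\Lambda_-\le(1+\ln n)\int\kappa\,(e^{\vartheta w}-e^{-\vartheta w})\,dW .$$

By dominated convergence, we can fix $\vartheta$ so small that this is at most $\varepsilon\ln n$ for all $n\ge2$.

Finally, apply Lemma 3 with a sufficiently small relative error and with $z=(\varepsilon/4)\ln n$. It shows that $|\Lambda_\pm-\mathbb E\Lambda_\pm|\le\varepsilon\ln n$ except with polynomially small probability. Together with (10), we conclude that for every $\varepsilon'>0$ there is an $a>0$ such that

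$$\Pr\bigl(|S_j/L_n-o_j|>\varepsilon'\bigr)\le n^{-a}\quad\text{for large }n. \tag{11}$$

*The decision.* If $p_i<p_j$, then $o_i<o_j$. Applying (11) to each label proves the statement on the decision, and dominated convergence gives $R_n\to R^*$. Since $S_j\ge0$, (10) and (11) also imply convergence in $L^1$. □

Roughly speaking, the $k$th newest case has met about $q_jk$ opponents. Its ball therefore has mass about $1/(q_jk)$, whatever the dimension. Summing $p_j/(q_jk)$ over $k$ gives $o_j\ln n$. The ages of the cases thus supply a whole range of bandwidths.

**Remark 5.** It is emphasized in [12] that possibility degrees tend to 1 for every label that can occur, and so express existence rather than frequency. Under Theorem 4 they still tend to 1 for such labels. However, when $\max_jp_j<1$, the numbers $g(1-\delta_x(j))$ are asymptotically proportional to the odds. Odds known up to a common factor determine the probabilities, because these sum to 1. The probabilities can therefore be read off from how closely the degrees approach 1.

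The condition $K(1)=0$, that is $\beta=1$, cannot be omitted from (B).

**Proposition 6.** *Let $K(1)>0$ and $0<\alpha<1/2$. There is a two-label problem with a density on $\mathbb R$ for which $R^*<\alpha$, while single-pass POSSIBL with a strict Frank t-conorm has $\liminf R_n\ge(1-\alpha)^2$.*

**Proof.** Choose $t_0>1$ with $K(t_0)>0$, and $0<\ell<\rho_0$ with $(\rho_0+\ell)/(\rho_0-\ell)\le t_0$. Spread mass $1-\alpha$ uniformly on $[0,\ell]$, with $\eta_2=\alpha$. Spread mass $\alpha$ uniformly on $[\rho_0,\rho_0+\ell]$, with $\eta_2=1$. Then $R^*=\alpha(1-\alpha)$.

For $x\in(0,\ell)$, every case in the second interval has $T_k\le t_0$. So $S_2$ grows at least linearly in $n$, in probability. Lemma 1(iii) applies to label 1, and the first step of the preceding proof gives $\mathbb ES_1=O(\ln n)$. Hence label 2 is predicted at $x$ with probability tending to 1. □

Consequently, with a strict Frank t-conorm, the single-pass rule is consistent for all densities if and only if $\beta=1$.

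### 4.2. The maximum operator

**Theorem 7.** *Consider single-pass POSSIBL with $\oplus=\max$ and any kernel. At a regular point $x$, the probability of predicting $j$ tends to $o_j/\sum_io_i$. For a regular distribution,*

$$R_n\to R_\infty=\mathbb E\left[\Bigl(\sum_j\frac{\eta_j(X)}{1-\eta_j(X)}\Bigr)^{-1}\right],$$

*where the integrand is 0 if some $\eta_j(X)=1$.*

*The limit never exceeds that of the 1NN rule, $\mathbb E[1-\sum_j\eta_j(X)^2]$. Moreover, $R_\infty\le\frac{1+\sqrt2}2R^*$ for two labels and $R_\infty\le\frac43R^*$ for any number of labels. Both constants are best possible.*

**Proof.** *Thresholds.* To break ties, attach independent uniform variables $U_k$ to the cases and order the pairs $(T_k,U_k)$ lexicographically. Given $\mathcal F_{k-1}$, the probability that case $k$ has label $j$ and falls below a threshold $\tau=(t,v)$ is a convex combination, with weights $1-v$ and $v$, of the probabilities for $T_k<t$ and $T_k\le t$. Lemmas 2 and 3 therefore apply to thresholds. Let $H_n(\tau)$ be the same convex combination of the two versions of $H_n(t)$.

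The function $H_n(\tau)$ increases from 0 without skipping values. For each $z>0$ and large $n$, we can thus choose $\tau_n(z)=(t_n,v_n)$, non-decreasing in $z$, with $H_n(\tau_n(z))=z$. Lemma 2(i) implies $t_n\to0$. By Lemma 1(i), $\psi(t_n)$ is then bounded away from 0 and $\kappa(t_n)\to0$.

Lemmas 2(ii) and 3 now show that the sum over $k$ of the conditional probabilities above converges in probability to $o_jz$. Each summand is at most $F(t_n\rho_0)$, which tends to 0.

*Poisson limit.* Fix $\Delta>0$ and an integer $I$. For $1\le i\le I$, let $N_{ij}$ count the cases with label $j$ between $\tau_n((i-1)\Delta)$ and $\tau_n(i\Delta)$, the first range starting at 0. These counts converge jointly to independent Poisson variables with means $o_j\Delta$. This is a martingale Poisson theorem as in [8], and we include the short argument.

Fix numbers $z_{ij}\in[0,1]$. Put $\zeta_k=z_{ij}$ if case $k$ is counted in $N_{ij}$, and $\zeta_k=1$ if it is not counted. Let $b_k=1-\mathbb E[\zeta_k\mid\mathcal F_{k-1}]$. Then $\max_kb_k\to0$ uniformly, and

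$$\sum_kb_k\to b=\sum_{i,j}(1-z_{ij})\,o_j\Delta\quad\text{in probability.}$$

Stop just before $\sum b_k$ would exceed $b+1$. This is a predictable stopping rule, and it intervenes with probability tending to 0. The stopped product $\prod_k\zeta_k/(1-b_k)$ has mean 1. Its denominator is bounded away from 0 and tends to $e^{-b}$ in probability. Hence $\mathbb E\prod_{i,j} z_{ij}^{N_{ij}}\to e^{-b}$, as required.

*The decision.* Put $\Omega=\sum_io_i$. Label $j$ wins if the first occupied range contains exactly one case and that case has label $j$. The lower limit of its winning probability is therefore at least

$$\sum_{i=1}^Io_j\Delta\, e^{-i\Omega\Delta}.$$

Letting $I\to\infty$ and then $\Delta\to0$ gives $o_j/\Omega$. These lower bounds sum to 1, so they are the limits.

If all $p_j<1$, the limiting error at $x$ is $\sum_jo_j(1-p_j)/\Omega=1/\Omega$. Otherwise it is 0. Dominated convergence gives the formula for $R_\infty$.

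*The bounds.* Assume all $p_j<1$. The Cauchy–Schwarz inequality gives $\Omega\sum_jp_j(1-p_j)\ge1$, which is the comparison with 1NN. Let $p=\max_jp_j$ and $q=1-p$. Since $o_j\ge p_j$, we have $\Omega\ge p/q+q$, and hence

$$\frac1\Omega\le\frac{q}{1-pq}\le\frac43\,q .$$

This bound is approached when $p=1/2$ and the remaining probability is spread evenly over many labels. For two labels, $1/\Omega=pq/(p^2+q^2)$. The factor $p/(p^2+q^2)$ has its maximum $(1+\sqrt2)/2$ at $p=1/\sqrt2$. Constant functions $\eta_j$ with these values show that the constants are sharp. □

### 4.3. The effect of a second pass

**Theorem 8.** *Consider the all-pairs rule, either with a strict Frank t-conorm under (A), (B) or (C), or with $\oplus=\max$ for a regular distribution. At almost every $x$, each label with $p_j>0$ is predicted with a probability whose lower limit is positive.*

*Hence $\liminf R_n>R^*$ whenever, with positive probability, some label satisfies $0<\eta_j(X)<\max_i\eta_i(X)$.*

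**Proof.** Let $r_n=\inf\{r:F(r)\ge1/n\}$. By (5), $r_n\to0$ and $1/n\le F(r_n)\le C/n$.

Consider first a strict t-conorm. Remove case $k$ and build the all-pairs rule on the other $n-1$ cases. Let $V_k$ be the total weight it assigns at $x$ to labels other than $j$. Take $Q$ as in (9), with $V=W$. By (8), each of these labels contributes an expected weight

$$(n-1)\int(1-u)^{n-2}\,dQ\le\int\kappa\,dW<\infty .$$

Let $E_k$ be the event that none of the other cases lies in $B(x,r_n)$ and that $V_k\le M$. The first condition has probability at least $(1-C/n)^{n-1}$. By Markov's inequality, we can therefore fix $M$ such that $\Pr(E_k)\ge c$ for large $n$.

Choose $\varepsilon\in(0,1/3]$ with $w(\varepsilon/(1-\varepsilon))>M$. Let $A_k$ be the event that $Y_k=j$ and $D(x,X_k)\le\varepsilon r_n$. It is independent of $E_k$. By regularity and (5), $\Pr(A_k)\ge c'/n$ for some $c'>0$ and large $n$.

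On $A_k\cap E_k$ we have $\rho_k\ge(1-\varepsilon)r_n$, so $S_j>M$. Restoring case $k$ can only shrink the other radii. Thus label $j$ wins. The $n$ events $A_k\cap E_k$ are disjoint, and their union has probability at least $cc'$.

For $\oplus=\max$, omit the condition on $V_k$ and take $\varepsilon=1/3$. Then $T_k\le1/2$. A case $i$ with another label has $\rho_i\le D(X_i,X_k)\le\frac43D(x,X_i)$, so $T_i\ge3/4$. Again $j$ wins.

The last assertion follows from Fatou's lemma. □

**Remark 9.** The same argument compares Theorem 4 with the Hilbert kernel rule for a density on $\mathbb R^l$. At almost every $x$, we have $F(r)\asymp r^l$ for small $r$. The expected weight $\|x-X\|^{-l}$ of one case, restricted to the complement of $B(x,r_n)$, is then $O(\ln n)$. So, with probability bounded away from 0, the other $n-1$ cases avoid this ball and have total weight at most $Mn\ln n$. One case of label $j$ closer than $(Mn\ln n)^{-1/l}$ outweighs them all. The Hilbert kernel rule therefore predicts each label with $p_j>0$ with probability at least $c/\ln n$. For non-optimal labels, single-pass POSSIBL reduces this to $n^{-a}$.

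Dependence on the order of the data can be removed without losing consistency. Let $\rho_k^{(r)}$ be the minimum of $\rho_0$ and the distance from $X_k$ to its $r$th nearest case with another label. If there is no such case, let $\rho_k^{(r)}=\rho_0$.

**Corollary 10.** *Under the assumptions of Theorem 4, the rule that maximizes*

$$\bar S_j=\sum_{k:\,Y_k=j}\ \sum_{r\ge1}\frac{1}{r(r+1)}\;w\!\left(\frac{D(x,X_k)}{\rho_k^{(r)}}\right)$$

*satisfies $R_n\to R^*$.*

**Proof.** In a uniformly random order, the $r$th nearest conflicting case is the nearest newer one with probability $1/(r(r+1))$. The remaining probability belongs to the event that no conflicting case is newer. So $\bar S_j$ is the conditional expectation of $S_j$ given the unordered sample. Conditional expectation preserves the $L^1$ convergence that follows from (10) and (11). If $p_j=1$, apply this to the lowered support of Section 3.1. □

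The all-pairs rule retains only the term $r=1$ of this series.

### 4.4. An illustrative example

Let $X$ be uniform on a cube of any dimension, and let the two labels have constant probabilities $0.7$ and $0.3$. Assumption (C) holds, so the exponential kernel of [12] may be used. The table lists limiting risks. The $k$NN values follow from the classical binomial formula [7].

| Rule | Reproduces training labels | Limiting risk |
|---|---|---|
| 1NN | yes | 0.420 |
| 3NN | no | 0.386 |
| 5NN | no | 0.365 |
| Single pass, maximum | yes | 0.362 |
| Single pass, probabilistic sum | yes | 0.300 |
| All pairs, probabilistic sum | yes | lower limit above 0.300 |

The 5NN rule has a risk ratio of $1.217$ here. The worst-case two-label factor of Theorem 7 is thus smaller than that of 5NN, although only one case determines the decision.

## 5. Summary and future work

We have studied how the schedule of discounting affects possibilistic instance-based learning under label noise. For regular distributions, three conclusions emerge.

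- *A single pass can be optimal.* With a strict Frank t-conorm and the smooth kernel, it is Bayes consistent without any knowledge of the dimension.
- *The aggregation operator matters.* The maximum operator is not consistent in general, but it stays within a factor $4/3$ of the Bayes risk.
- *A second pass is harmful in the limit.* It leaves only a bounded expected amount of evidence at a query, where the single pass collects an amount of order $\ln n$.

These results are asymptotic. The evidence grows slowly, the exponent in Theorem 4 may be small, and we make no claim about performance on small data sets. It remains open to find the best exponent for a given kernel, and to decide whether some kernel gives consistency for all non-atomic distributions on $\mathbb R^l$, including those that violate (4).
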